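\documentclass[10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x_\star}
\newcommand{\cl}{\mathfrak{M}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{The Limits of Iterate Averaging on Manifolds of Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study averaged stochastic gradient descent for the Karcher mean, with step sizes proportional to $n^{-\alpha}$. On each fixed smooth instance, this method is known to reach the $O(1/n)$ rate and the Cram\'er--Rao covariance for every $\alpha\in(\frac12,1)$. We show that the guarantee cannot be made uniform under curvature bounds, and we determine what replaces it. We construct a Hadamard manifold of arbitrarily small curvature on which the worst-case mean squared error of the average has order $n^{-\alpha}$, so that averaging gains nothing. If the curvature tensor is $\beta$-H\"older, the exact worst-case order is $n^{-1}+n^{-\alpha(1+\beta)}$. A randomly drawn data set is worth exactly half a derivative of curvature: for such data, bounded curvature alone gives uniform efficiency if and only if $\alpha>\frac23$. This rests on a new regularity estimate for the distance function of a manifold of bounded curvature.
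\end{abstract}

\section{Introduction}
We study how the geometry of a Riemannian manifold $\M$ limits the benefit of averaging the iterates of stochastic gradient descent (SGD). Our test problem is the Karcher mean, the minimizer of an expected squared distance \citep{karcher}. It is the Riemannian counterpart of the simplest quadratic problem, and it is used to average covariance matrices, rotations and shapes.

In $\rb^d$, SGD with steps $\gamma_n\propto n^{-\alpha}$ has mean squared error of order $\gamma_n$. Averaging reduces this to order $1/n$, with the optimal constant \citep{ruppert,pj}. \citet{tfbj} extended this result to manifolds, for all $\alpha\in(\frac12,1)$, with remainder $O(n^{-2\alpha})+O(n^{\alpha-2})$. The Karcher mean is their example of a geodesically strongly convex problem.

Their constants involve a Lipschitz constant of the Hessian and geometric quantities that are bounded by compactness. Many other guarantees in Riemannian optimization see the manifold only through bounds on its curvature. Often no more is available: the reach of an embedded manifold, for instance, controls its curvature but not the derivatives of its curvature. The Karcher objective is exactly quadratic in flat space, so small curvature might seem enough. This leads to our question: \emph{How much regularity of the curvature does averaging need in order to accelerate SGD?}

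We give the following answers.
\begin{itemize}
\item Bounded curvature is not enough. There is a single smooth Hadamard manifold on which averaging does not improve the worst-case rate of SGD, for any $\alpha\in(\frac12,1)$.
\item With $\beta$-H\"older curvature, averaging is efficient uniformly over all data if and only if $\alpha>1/(1+\beta)$. On this scale, the full range of \citet{tfbj} requires Lipschitz curvature.
\item For a random data set the threshold is $\alpha>2/(3+2\beta)$. We prove that the Hessian of the squared distance has, in mean square, half a derivative more than the curvature, and we construct a manifold on which it has no more.
\end{itemize}

\subsection{Related Work}
\textbf{Stochastic Optimization:}
\citet{pj} allow an error $O(|x-\xs|^{1+\lambda})$ in the linearized gradient, under a step-size condition that amounts to $\alpha>1/(1+\lambda)$. Our worst-case upper bound adapts their argument, in the form given by \citet{bm} and \citet{tfbj}. The bias of SGD has order $\gamma$ for smooth objectives \citep{ddb} and can have order $\sqrt\gamma$ for nonsmooth recursions \citep{zhcx}. \citet{root} and \citet{bns} prove lower bounds on higher-order errors of Euclidean averaging. Our examples also exploit this bias. The difference is that we cannot choose the loss, only the metric.

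\noindent\textbf{Riemannian Optimization:}
Rates that depend on the geometry only through curvature bounds are known for SGD \citep{zs}, for inductive means \citep{sturm,bbs} and for sample means \citep{lprs}. Derivatives of the curvature appear in the bias of the sample mean \citep{pennec} and in the analysis of accelerated methods \citep{cb}. Recent work on averaged Riemannian SGD keeps the Lipschitz Hessian assumption \citep{gjn}. We know of no earlier result showing that averaging needs more than a curvature bound, or that a curvature bound suffices for random data.

\noindent\textbf{Integral Geometry:}
That integration along lines gains half a derivative in $L^2$ is classical, both in tomography \citep{natterer} and in kinetic theory \citep{glps}. For geodesics of smooth metrics it follows from pseudodifferential calculus \citep{su}, with constants that involve higher derivatives of the metric. \citet{ik} prove injectivity of the geodesic X-ray transform for $C^{1,1}$ metrics. We need a smoothing estimate whose constant depends only on a curvature bound, and we prove one in Lemma~\ref{lem:xray}.

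\section{Results}\label{sec:results}
Let $\M$ have dimension $d\ge2$, let $P$ be a probability measure on a closed unit ball $\X=B(o,1)$, and let $\xs$ minimize $f(x)=\frac12\int\dist^2(x,y)\,dP(y)$ over $\X$. Given i.i.d.\ samples $Y_n\sim P$ and a point $x_0=\tilde x_0\in\X$, the algorithm of \citet{tfbj} with the exponential map is
\begin{equation}\label{eq:alg}
x_n=\Exp_{x_{n-1}}\big(\gamma_n\Log_{x_{n-1}}Y_n\big),\qquad
\tilde x_n=\Exp_{\tilde x_{n-1}}\Big(\frac1n\Log_{\tilde x_{n-1}}x_n\Big).
\end{equation}
Here $\Log=\Exp^{-1}$ and $\gamma_n=an^{-\alpha}$, with $0<a\le1$ and $\alpha\in(\frac12,1)$. Put $\Delta_n=\Log_{\xs}x_n$, $\tilde\Delta_n=\Log_{\xs}\tilde x_n$, $\xi_n=\Log_{\xs}Y_n$ and $H=\nabla^2f(\xs)$, and let $\Sigma$ be the covariance of $\xi_n$. We measure the departure from efficiency by
\[
r_n=\E\Big|\tilde\Delta_n-\frac1n\sum_{k=1}^nH^{-1}\xi_k\Big|^2 .
\]
The subtracted term is centered and has the Cram\'er--Rao covariance $H^{-1}\Sigma H^{-1}/n$. We call averaging \emph{uniformly efficient} on a class of instances if $nr_n\to0$ uniformly on that class. Both $r_n$ and the risk $\E\dist^2(\tilde x_n,\xs)$ are at least $|\E\tilde\Delta_n|^2$.

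Let $\cl_\beta$ be the class of manifolds whose curvature tensor has $\beta$-H\"older norm at most a small constant $\kappa>0$ (Assumption~\ref{as:M}). For $\beta=0$ the curvature is only bounded. The constants $c,C>0$ below never depend on $n$, $\M$, $o$, $P$ or $x_0$.

\begin{theorem}[Arbitrary data]\label{thm:worst}
Let $\beta\in[0,1]$.
\begin{enumerate}
\item[(a)] For every $\M\in\cl_\beta$ and every $P$, we have $r_n\le C(\gamma_n^{1+\beta}+n^{\alpha-2})$.
\item[(b)] There is a Hadamard manifold $\M\in\cl_\beta$ with the following property. For every large $n$, some unit ball carries a uniform distribution $P$ on $2d$ points such that, from every $x_0\in\X$,
\[
|\E\tilde\Delta_n|^2\ge c\,\gamma_n^{1+\beta}.
\]
\end{enumerate}
Consequently, the supremum of the risk over $\cl_\beta$, $P$ and $x_0$ has exact order $n^{-1}+n^{-\alpha(1+\beta)}$.
\end{theorem}

The data in part (b) are aligned with the geometry. Suppose instead that $P$ is uniform on a data set $y_1,\dots,y_m$ that was itself drawn from a bounded density (Assumption~\ref{as:data}). The expectation $\E$ remains over the run of the algorithm, with the data set held fixed.

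\begin{theorem}[Random data]\label{thm:random}
Let $\beta\in[0,\frac12]$ and $m\ge d+1$.
\begin{enumerate}
\item[(a)] Let $\M\in\cl_\beta$ and let Assumption~\ref{as:data} hold. Fix $s<\frac32+\beta$ and $p>0$. With probability at least $1-p$ over the data set, $r_n\le C(\gamma_n^{s}+n^{\alpha-2})$ for all $n$.
\item[(b)] There is a manifold $\M\in\cl_\beta$ with the following property. For every large $n$, some unit ball carries a density, bounded by a constant depending only on $d$, such that with probability at least $c$ over the data set and from every $x_0\in\X$,
\[
|\E\tilde\Delta_n|^2\ge c\,\gamma_n^{3/2+\beta}.
\]
\end{enumerate}
\end{theorem}

These theorems have several consequences.
\begin{itemize}
\item They characterize uniform efficiency exactly. For random data we mean uniform efficiency at every confidence level $1-p$.
\begin{center}
\begin{tabular}{lcc}
\hline
Curvature & Arbitrary data & Random data\\
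\hline
bounded & no $\alpha$ & $\alpha>2/3$\\
$\beta$-H\"older & $\alpha>1/(1+\beta)$ & $\alpha>2/(3+2\beta)$\\
least $\beta$ that allows every $\alpha\in(\frac12,1)$ & $\beta=1$ & $\beta=1/2$\\
\hline
\end{tabular}
\end{center}
\item At $\beta=0$ the worst-case risk of the average has the same order $\gamma_n$ as that of the last iterate. By contrast, SGD with steps $1/n$ and no averaging has risk at most $10/n$ on all of $\cl_0$ (see the end of Appendix~\ref{app:lin}). In the worst case, the robust schedule is polynomially slower than the schedule it is meant to replace.
\item There is no conflict with \citet{tfbj}. Each instance is smooth, so it becomes efficient eventually. What fails is any bound, in terms of the curvature alone, on how long this takes. At $\beta=1$ we recover their remainder exponents and find that $n^{-2\alpha}$ is attained.
\end{itemize}

The gain of one half has a purely geometric source. Let $H_y(x)$ be the Hessian of $\frac12\dist^2(\cdot,y)$ at $x$. Write $\avg_{|u|\le\delta}$ for the Lebesgue average over a ball in a tangent space.

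\begin{theorem}\label{thm:geo}
Let $\beta\in[0,\frac12]$, $\M\in\cl_\beta$ and $0<\delta\le1$. Comparing Hessians by parallel transport,
\[
\int_\X\int_\X\avg_{|u|\le\delta}\big|H_y(\Exp_xu)-H_y(x)\big|^2\,dx\,dy\le C\,\delta^{1+2\beta}\log^4(e/\delta).
\]
\end{theorem}
For $\beta<\frac12$ the exponent cannot be raised. Otherwise the proof of Theorem~\ref{thm:random}(a) would contradict Theorem~\ref{thm:random}(b) for $\alpha$ close to $\frac12$.

\section{Preliminaries}\label{sec:prelim}
We write $R$ for the curvature tensor, $dx$ for Riemannian volume and $\Gamma_x^y$ for parallel transport along the shortest geodesic. The symbol $|\cdot|$ denotes the norm of a vector or tensor (the operator norm for matrices), and $\|\cdot\|_q$ the $L^q$ norm of a random vector. The \emph{radial frame} at $z$ is obtained by transporting an orthonormal basis of $T_z\M$ along the geodesics that leave $z$. It identifies all nearby tangent spaces with $\rb^d$.

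Suppose that $|R|\le\kappa$, with $\kappa$ small, and that the injectivity radius is at least $100$. We use three standard facts. The first two come from the Jacobi equation \citep[see][]{karcher} and hold at distances up to $50$.
\begin{enumerate}
\item[(G1)] In the radial frame at $z$, the connection form is $O(\kappa r)$ on $B(z,r)$. Thus parallel transport along a curve of length $\ell$ in that ball is $I+O(\kappa r\ell)$.
\item[(G2)] In the same frame, $D\Exp_z(u)=I+O(\kappa|u|^2)$. Also $H_y(x)=I+O(\kappa)$.
\item[(G3)] The geodesic flow preserves the Liouville measure on $T\M$ and on the unit sphere bundle $S\M$.
\end{enumerate}
Differentiating $t\mapsto\Log_z\Exp_x(tv)$ and applying (G1) and (G2) gives, for $x=\Exp_zu$ and $|u|,|v|\le4$,
\begin{equation}\label{eq:add}
\Log_z\Exp_xv=u+\Gamma_x^zv+O\big(|v|\,(|u|+|v|)^2\big).
\end{equation}

\section{Assumptions}
\subsection{Assumptions on $\M$}
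Fix any $\kappa\in(0,\kappa_0]$, where $\kappa_0$ is a sufficiently small constant depending on $d$.
\begin{assumption}[The class $\cl_\beta$]\label{as:M}
The manifold $\M$ is smooth and complete, its injectivity radius is at least $100$, and $|R|\le\kappa$. If $\beta>0$, then also $|\Gamma_y^xR(y)-R(x)|\le\kappa\dist(x,y)^\beta$ whenever $\dist(x,y)\le1$.
\end{assumption}
After rescaling, this says that the data lie in a small ball of a manifold with bounded curvature. We take $\kappa_0$ small enough that $\frac34I\preceq H_y(x)\preceq\frac54I$ in (G2). The balls and distance functions that we use are then convex. Hence all iterates remain in $\X$, the minimizer $\xs$ is unique, and $\nabla f(\xs)=0$ \citep{karcher}. In particular, our examples are well conditioned and their iterates are bounded.

\subsection{Assumptions on the data}
Theorem~\ref{thm:worst} allows every $P$. Theorem~\ref{thm:random} uses the following model.
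\begin{assumption}\label{as:data}
The measure $P$ is uniform on $m\ge d+1$ points $y_1,\dots,y_m$, drawn independently from a density on $\X$ that is bounded by $L$.
\end{assumption}
Constants may depend on $d,\kappa,a,\alpha,\beta$, and in Theorem~\ref{thm:random} also on $m,L,s,p$.

\section{Proof Sketch}\label{sec:sketch}
The upper bounds are proved in three steps, which also indicate where to look for the examples. Appendix~\ref{app:upper} contains the details.

\subsection{From the iterates to the gradient}
For $x=\Exp_{\xs}u$, put $G_y(u)=-\Gamma_x^{\xs}\Log_xy$. The nonlinear part of the gradient is $\Phi=\int\Phi_y\,dP(y)$, where
\begin{equation}\label{eq:phi}
\Phi_y(u)=G_y(u)-G_y(0)-H_y(\xs)u=\int_0^1\big(H_y(\Exp_{\xs}tu)-H_y(\xs)\big)u\,dt .
\end{equation}
Every other geometric error is controlled by the curvature bound alone. Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:reduce}
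\sqrt{r_n}\le C\Big(\frac1n\sum_{k=0}^{n-1}\|\Phi(\Delta_k)\|_2+\gamma_n+n^{\alpha/2-1}\Big).
\end{equation}
Since $\Delta_k$ has size $\sqrt{\gamma_k}$, what matters is how much the Hessian varies over distances $\delta\approx\sqrt{\gamma_k}$.

\subsection{From the Hessian to the curvature}
By the Jacobi equation, $H_y(x)$ is determined by the curvature along the geodesic from $y$ to $x$. Moving $x$ by $\delta$ changes it by a weighted integral of the difference in curvature between two nearby geodesics (Lemma~\ref{lem:hess}). This change is $O(\delta^\beta)$, so $|\Phi(u)|\le C|u|^{1+\beta}$.

\subsection{From one geodesic to most geodesics}
Oscillations of the curvature largely cancel along most geodesics. The usual proof expands the square of the line integral. It produces a kernel containing the Jacobian of the exponential map, and a curvature bound gives no control on the derivatives of that Jacobian across geodesics. We therefore insert the Jacobian as a weight, which leaves a kernel that depends only on distance. \emph{Along} each geodesic the weight is regular, so it can be removed at a relative cost of $O(\kappa)$ (Lemma~\ref{lem:xray}). This yields Theorem~\ref{thm:geo}. An anti-concentration bound then shows that the iterates rarely visit the points where $\Phi$ is large.

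\section{Examples}\label{sec:examples}
Both examples are conformal metrics $e^{2\phi}|dz|^2$ on $\rb^d$. They contain a feature of width $\delta_j=2^{-j}$ near each point $o_j=-10j\,e_d$, $j\ge1$. At time $n$ we use a feature whose width is a large multiple of $\sqrt{\gamma_n}$. The amplitude $\eps>0$ is a small constant chosen in Appendix~\ref{app:lower}.

In both cases $\phi\ge-\log2$, the derivatives $\nabla\phi$ and $\nabla^2\phi$ are $O(\eps)$, and $\nabla^2\phi$ has $\beta$-H\"older constant $O(\eps)$. In the frame $e^{-\phi}\partial_i$, the connection form is $O(\eps)$ and $R$ is $e^{-2\phi}$ times a linear function of $\nabla^2\phi$ and $\nabla\phi\otimes\nabla\phi$. The metrics are therefore complete and, for small $\eps$, satisfy the curvature conditions of Assumption~\ref{as:M}.

\subsection{Thin Strips}
Fix a smooth convex function $S$ that vanishes on $(-\infty,-1]$, is affine on $[1,\infty)$, and has $S'''(0)\ne0$. Let
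\begin{equation}\label{eq:strips}
\phi(z)=\eps\sum_{j\ge1}\delta_j^{2+\beta}\,S\Big(\frac{z_d+10j}{\delta_j}\Big).
\end{equation}
For Euclidean orthonormal vectors $v,w$, the sectional curvature of their span is
\[
-e^{-2\phi}\big(\partial_v^2\phi+\partial_w^2\phi+|\nabla\phi|^2-(\partial_v\phi)^2-(\partial_w\phi)^2\big)\le0,
\]
because $\phi$ is convex. So this is a Hadamard manifold, and its injectivity radius is infinite. The data are the $2d$ points $o_j\pm\frac12e_i$. For $i<d$, the geodesic from the mean to such a point runs along the strip, and nothing cancels.

\subsection{Concentric Rings}
Fix a smooth $\chi$ that equals $1$ on $\{|z|\le3\}$ and vanishes outside $\{|z|\le4\}$. Let
\begin{equation}\label{eq:rings}
\phi(z)=\eps\sum_{j\ge1}\delta_j^{2+\beta}\,\chi(z-o_j)\cos\frac{|z-o_j|^2}{\delta_j}.
\end{equation}
The function $\phi$, the Christoffel symbols and their first derivatives are $O(\eps)$. Hence $\Exp_x$ is $C^1$-close to $v\mapsto x+v$ on $\{|v|\le200\}$, and the injectivity radius is at least $100$ for small $\eps$. The data are drawn from normalized Lebesgue measure on $\{|z-o_j|\le\frac12\}$. No alignment is needed here. Every line is tangent to one of the spheres centered at $o_j$, and stays within distance $\delta_j$ of it for a length of order $\sqrt{\delta_j}$. This limits the gain to half a derivative.

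\section{Conclusions}
We have determined how much regularity of the curvature makes Riemannian iterate averaging uniformly efficient for the Karcher mean. The full step-size range of \citet{tfbj} needs one derivative for arbitrary data and half a derivative for random data. When only a curvature bound is known, the results favor $\alpha>\frac23$.

The lower bounds concern the algorithm in Eq.~\eqref{eq:alg}, not all estimators. The upper bounds need the data to lie in a small ball, and their constants depend on the dimension. Theorem~\ref{thm:random}(a) loses an arbitrarily small amount in the exponent, which does not affect the thresholds. It remains open whether Theorem~\ref{thm:geo} holds on large balls of Hadamard manifolds.

\appendix
\section{Proofs for Section~\ref{sec:results}}
We use two elementary facts throughout. First, $\frac1n\sum_{k\le n}\gamma_k^q=O(\gamma_n^q)$ when $\alpha q<1$. Second, since $\gamma_{k-1}/\gamma_k=1+o(\gamma_k)$, induction shows that for $q>0$ and nonnegative $u_k$ with $u_0\le C$,
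\begin{equation}\label{eq:chung}
u_k\le(1-c\gamma_k)u_{k-1}+C\gamma_k^{1+q}\ \text{ for all }k\quad\Longrightarrow\quad u_k=O(\gamma_k^q).
\end{equation}

Lemma~\ref{lem:hess} and Eq.~\eqref{eq:phi} give $|\Phi(\Delta_k)|\le C|\Delta_k|^{1+\beta}$. With the fourth-moment bound of Lemma~\ref{lem:lin} and Eq.~\eqref{eq:reduce}, this proves Theorem~\ref{thm:worst}(a). Theorems~\ref{thm:geo} and~\ref{thm:random}(a) are proved in Appendices~\ref{app:geo} and~\ref{app:random}. Theorems~\ref{thm:worst}(b) and~\ref{thm:random}(b) follow from Proposition~\ref{prop:bias}, combined with Lemma~\ref{lem:strips} and Lemma~\ref{lem:rings} respectively.

For the last statement of Theorem~\ref{thm:worst}, the risk is at most $C/n+2r_n$ and at least the squared bias. A fixed nondegenerate instance in $\rb^d$ has risk at least $c/n$, by part (a) with $\beta=1$.

\section{Proofs for Section~\ref{sec:sketch}}\label{app:upper}
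\subsection{Linearization under a curvature bound}\label{app:lin}
\begin{lemma}\label{lem:lin}
Let $\M\in\cl_0$. Then $\Phi$ is $\frac14$-Lipschitz on $\{|u|\le2\}$, we have $\|\Delta_k\|_4+\|\tilde\Delta_k\|_4\le C\sqrt{\gamma_k}$, and
\begin{equation}\label{eq:rec}
\Delta_k=(I-\gamma_kH)\Delta_{k-1}+\gamma_k\big(\xi_k-\Phi(\Delta_{k-1})+\zeta_k+\omega_k\big).
\end{equation}
Here $(\zeta_k)$ is a martingale difference sequence, $\|\zeta_k\|_2\le C\sqrt{\gamma_k}$ and $\|\omega_k\|_2\le C\gamma_k$. Moreover, Eq.~\eqref{eq:reduce} holds.
\end{lemma}
\begin{proof}
The vector $G_y$ is the gradient of $\frac12\dist^2(\cdot,y)$, written in the radial frame at $\xs$. So $DG_y=I+O(\kappa)$ by (G1) and (G2), and $D\Phi=O(\kappa)$.

Since $H_{\xs}(\cdot)\preceq\frac54I$ and a step has length at most $2\gamma_k$,
\begin{equation}\label{eq:onestep}
|\Delta_k|^2\le|\Delta_{k-1}|^2+X_k+5\gamma_k^2,\qquad X_k=-2\gamma_k\langle\Log_{x_{k-1}}\xs,\Log_{x_{k-1}}Y_k\rangle .
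\end{equation}
We have $|X_k|\le4\gamma_k|\Delta_{k-1}|$. By strong convexity, the conditional mean of $X_k$ is at most $-\frac32\gamma_k|\Delta_{k-1}|^2$. Eq.~\eqref{eq:chung} gives $\E|\Delta_k|^2=O(\gamma_k)$. Squaring Eq.~\eqref{eq:onestep} then gives $\E|\Delta_k|^4\le(1-\gamma_k)\E|\Delta_{k-1}|^4+C\gamma_k^3$, so $\E|\Delta_k|^4=O(\gamma_k^2)$. Convexity of $\dist(\cdot,\xs)$ gives $|\tilde\Delta_k|\le\frac1k\sum_{i=1}^k|\Delta_i|$, which bounds $\|\tilde\Delta_k\|_4$.

By Eq.~\eqref{eq:add}, $\Delta_k=\Delta_{k-1}-\gamma_kG_{Y_k}(\Delta_{k-1})+\gamma_k\omega_k$ with $|\omega_k|\le C(|\Delta_{k-1}|+\gamma_k)^2$. Let $\zeta_k$ be $G_{Y_k}(0)-G_{Y_k}(\Delta_{k-1})$ minus its conditional mean. Then $|\zeta_k|\le C|\Delta_{k-1}|$. Since $G_{Y_k}(0)=-\xi_k$, this proves Eq.~\eqref{eq:rec}.

Solve Eq.~\eqref{eq:rec} for $H\Delta_{k-1}$ and average over $k\le n$. Summation by parts gives
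\[
\Big\|\frac1n\sum_{k=1}^n\frac{\Delta_{k-1}-\Delta_k}{\gamma_k}\Big\|_2\le\frac Cn\Big(1+n^{\alpha/2}+\sum_{k<n}k^{\alpha/2-1}\Big)\le Cn^{\alpha/2-1}.
\]
The averages of $\zeta_k$ and $\omega_k$ have $L^2$ norms $O(\sqrt{\gamma_n/n})=O(\gamma_n)$ and $O(\gamma_n)$. Shifting the index costs $O(1/n)$. So Eq.~\eqref{eq:reduce} holds with $\tilde\Delta_n$ replaced by $\frac1n\sum_{k=1}^n\Delta_k$.

Finally, apply Eq.~\eqref{eq:add} at $x=\tilde x_{k-1}$, both to $v=\Log_xx_k$ and to $v/k$. Comparing the results gives
\[
k\tilde\Delta_k=(k-1)\tilde\Delta_{k-1}+\Delta_k+O\big(|\tilde\Delta_{k-1}|^2+|\Delta_k|^2\big).
\]
Summing over $k$ yields $\|\tilde\Delta_n-\frac1n\sum_{k=1}^n\Delta_k\|_2\le C\gamma_n$.
\end{proof}
Eq.~\eqref{eq:onestep} also holds for $\gamma_k=1/k$. It then gives $\E|\Delta_k|^2\le(1-\frac3{2k})\E|\Delta_{k-1}|^2+5/k^2$, and by induction $\E|\Delta_k|^2\le10/k$.

\subsection{Comparing Hessians}
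In this subsection and the next, all tensors are written in the radial frame $E_1,\dots,E_d$ at $o$. By (G1), comparing bounded tensors at distance $\delta$ in this frame differs by $O(\delta)$ from comparing them by parallel transport. In particular, every component $\rho$ of $R$ is bounded and satisfies $|\rho(x)-\rho(z)|\le C\dist(x,z)^\beta$ on $B(o,3)$.

Let $c_{y,x}:[0,1]\to\M$ be the geodesic from $y$ to $x$. For a function $g$ on $[0,1]$, put
\[
\|g\|_*=\sup\Big\{\int_0^1g\,w\,dt\ :\ \sup|w|+\Lip w\le1\Big\}.
\]
\begin{lemma}\label{lem:hess}
For $x,\hat x,y\in B(o,2)$ and $\delta=\dist(x,\hat x)$,
\[
|H_y(\hat x)-H_y(x)|\le C\delta+C\sum_\rho\|\rho\circ c_{y,\hat x}-\rho\circ c_{y,x}\|_*\le C'\delta^\beta,
\]
where $\rho$ runs over the components of $R$.
\end{lemma}
\begin{proof}
Let $c=c_{y,x}$ and $v=\Log_yx$, and let $T(t)$ be the matrix of parallel transport along $c$ from $y$ to $c(t)$. Put $K(t)=T^\top R_{c(t)}(T\,\cdot\,,Tv)Tv$. Let $A''+KA=0$ with $A(0)=0$ and $A'(0)=I$. Then
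\[
H_y(x)=T(1)A'(1)A(1)^{-1}T(1)^\top,\qquad A(1)=I+O(\kappa).
\]
Use hats for the same objects with $\hat x$ in place of $x$. By (G2), $|\hat v-v|$ and $\dist(\hat c(t),c(t))$ are $O(\delta)$. The geodesics from $y$ with initial velocities between $v$ and $\hat v$ sweep out a surface of area $O(\delta)$. Holonomy is bounded by curvature times area, so (G1) gives $\hat T-T=O(\delta)$. Therefore
\[
\hat K-K=T^\top\big(R_{\hat c(t)}-R_{c(t)}\big)(T\,\cdot\,,Tv)Tv+O(\delta).
\]
By variation of constants, $(\hat A-A,\hat A'-A')(1)=-\int_0^1\Psi(t)(\hat K-K)(t)\hat A(t)\,dt$, where $\Psi(t)$ is a block of the propagator of $A''+KA=0$ from time $t$ to time $1$. The functions $\Psi$, $\hat A$ and $T$ are bounded and Lipschitz in $t$. This proves the first inequality. The second follows from $\|g\|_*\le\sup|g|$.
\end{proof}

\subsection{Gaining half a derivative}\label{app:geo}
For a function $g$ on $\M$, define the seminorm $N$ by $N(g)^2=\iint_{B(o,2)^2}\|g\circ c_{y,x}\|_*^2\,dx\,dy$.
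\begin{lemma}\label{lem:xray}
Let $\M\in\cl_0$ and $0<h\le1$. Let $g$ be continuous and supported in $B(o,7)$, with $|g|\le1$ and
\[
\Big|\int g\psi\,dx\Big|\le h\,(\sup|\psi|+\Lip\psi)\quad\text{for all bounded Lipschitz }\psi .
\]
Then $N(g)\le C\sqrt h\log(e/h)$.
\end{lemma}
\begin{proof}
For $\theta\in S\M$, let $\sigma_\theta$ be the unit-speed geodesic with initial velocity $\theta$. Put
\[
F_\theta(\tau)=\int_0^\tau g(\sigma_\theta(t))\,dt,\qquad I(\tau)=\int_{S\M}F_\theta(\tau)^2\,d\theta,\qquad I_*=\sup_{\tau\le4}I(\tau).
\]
By Cauchy--Schwarz and (G3), $I(\tau)\le C\tau^2$. In particular $I_*$ is finite.

\emph{Step 1: a weighted identity.} For $s<t$, let $J_\theta(s,t)$ be the Jacobian determinant of $\Exp_{\sigma_\theta(s)}$ at $(t-s)\sigma_\theta'(s)$. By (G3) and polar coordinates, for $\tau\le4$,
\begin{equation}\label{eq:Q}
Q:=\int_{S\M}\iint_{0<s<t<\tau}F_\theta'(s)F_\theta'(t)J_\theta(s,t)\,ds\,dt\,d\theta=\iint g(x)g(z)\,k(\dist(x,z))\,dx\,dz,
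\end{equation}
where $k(r)=(\tau-r)_+r^{1-d}$. Replacing $k$ by $k_h(r)=(\tau-r)_+\max(r,h)^{1-d}$ changes the right side by $O(h)$. The function $\psi(x)=\int k_h(\dist(x,z))g(z)\,dz$ is bounded by a constant, and
\[
\Lip\psi\le C\int_0^4|k_h'(r)|\,r^{d-1}\,dr\le C\log(e/h).
\]
The hypothesis on $g$ therefore gives $|Q|\le Ch\log(e/h)$.

\emph{Step 2: the weight along one geodesic.} Fix $\theta$ and put $r=t-s$. In a parallel frame, let $A(s,\cdot)$ solve the Jacobi equation $\partial_t^2A+K(t)A=0$ with $A(s,s)=0$ and $\partial_tA(s,s)=I$. Then $|K|\le C\kappa$ and $J=\det(I+D/r)$, where
\[
D(s,t)=A(s,t)-rI=-\int_s^t(t-u)K(u)A(s,u)\,du .
\]
The matrix $\partial_sA(s,\cdot)$ solves the same equation with initial value $-I$ and initial derivative $0$, so it is bounded. Differentiating the integral, we find
\[
D=O(\kappa r^3),\qquad\partial_sD,\ \partial_tD=O(\kappa r^2),\qquad\partial_s\partial_tD=O(\kappa r).
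\]
No derivative of $K$ occurs. Hence $J-1=O(\kappa r^2)$, $\partial_sJ=O(\kappa r)$ and $\partial_s\partial_tJ=O(\kappa)$.

\emph{Step 3: removing the weight.} Since $F(0)=0$ and $J(t,t)=1$,
\[
w(t):=\int_0^tF'(s)\big(J(s,t)-1\big)\,ds=-\int_0^tF(s)\,\partial_sJ(s,t)\,ds .
\]
By Step 2, $|w|+|w'|\le C\kappa\int_0^\tau|F|$ on $[0,\tau]$. A second integration by parts gives
\[
\Big|\int_0^\tau F'w\,dt\Big|\le C\kappa\Big(F(\tau)^2+\int_0^\tau F^2\,dt\Big).
\]
The inner double integral in Eq.~\eqref{eq:Q} equals $\frac12F(\tau)^2+\int_0^\tau F'w\,dt$. Integrating over $\theta$ yields $I(\tau)\le2|Q|+C\kappa I_*$. For small $\kappa_0$ the last term can be absorbed, and $I_*\le Ch\log(e/h)$.

\emph{Step 4: conclusion.} If $y=\sigma_\theta(0)$ and $x=\sigma_\theta(r)$, integration by parts gives
\[
\|g\circ c_{y,x}\|_*\le\frac1r\Big(|F_\theta(r)|+\int_0^1|F_\theta(rt)|\,dt\Big).
\]
Using polar coordinates around $y$ and $d\ge2$,
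\[
N(g)^2\le C\int_0^4r^{d-3}\min\{r^2,\,h\log(e/h)\}\,dr\le Ch\log^2(e/h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Put $x_s=\Exp_x(su)$. By Lemma~\ref{lem:hess}, it suffices to bound $\|\rho\circ c_{y,x_1}-\rho\circ c_{y,x}\|_*$ by $C\delta^{1/2+\beta}\log^2(e/\delta)$ in $L^2$ of the variables $(x,u,y)$. By (G3), for each $s\in[0,1]$ the point $x_s$ has density at most $1$ on $B(o,2)$. Hence $\|g\circ c_{y,x_s}\|_*$ has $L^2$ norm at most $N(g)$, for every $g$.

Multiplying $\rho$ by a Lipschitz cutoff that equals $1$ on $B(o,2)$, we may assume that it is supported in $B(o,3)$. For $h\le1$, take a smooth partition of unity $(\chi_i)$ subordinate to balls of radius $2h$, with bounded overlap and $|\nabla\chi_i|\le C/h$. Put $\bar\rho_i=\int\chi_i\rho/\int\chi_i$ and $\rho_h=\sum_i\bar\rho_i\chi_i$. Then $\rho_h$ is supported in $B(o,7)$, and
\[
|\rho-\rho_h|\le Ch^\beta,\qquad|\nabla\rho_h|\le Ch^{\beta-1},\qquad\Big|\int(\rho-\rho_h)\psi\Big|\le Ch^{1+\beta}\Lip\psi .
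\]
The last bound holds because each $\chi_i(\rho-\bar\rho_i)$ has integral zero. Lemma~\ref{lem:xray} gives $N(\rho-\rho_\delta)\le C\delta^{1/2+\beta}\log(e/\delta)$. This controls the contribution of $\rho-\rho_\delta$ on each of the two geodesics separately.

It remains to treat $\rho_\delta$. Let $h$ run over the numbers $2^l\delta\le1$, $l\ge0$. Write $\rho_\delta=\sum_hg_h$, where $g_h=\rho_h-\rho_{2h}$, except that $g_h=\rho_h$ for the largest $h$. Then $|g_h|\le Ch^\beta$ and $|E_ig_h|\le Ch^{\beta-1}$. By (G1) the divergence of $E_i$ is bounded, so
\[
\Big|\int(E_ig_h)\psi\Big|=\Big|\int g_h\operatorname{div}(\psi E_i)\Big|\le Ch^\beta(\sup|\psi|+\Lip\psi).
\]
Lemma~\ref{lem:xray} gives $N(E_ig_h)\le Ch^{\beta-1/2}\log(e/h)$. Next,
\[
g_h(c_{y,x_1}(t))-g_h(c_{y,x}(t))=\int_0^1\sum_i(E_ig_h)(c_{y,x_s}(t))\,V_s^i(t)\,ds,
\]
where $V_s=\partial_sc_{y,x_s}$ is a Jacobi field with $V_s(0)=0$ and $|V_s(1)|\le\delta$. Its components $V_s^i$ and their derivatives in $t$ are $O(\delta)$. So the contribution of $\rho_\delta$ is at most
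\[
C\delta\sum_hh^{\beta-1/2}\log(e/h)\le C\delta^{1/2+\beta}\log^2(e/\delta).\qedhere
\]
\end{proof}

\subsection{Random data}\label{app:random}
\begin{proof}[Proof of Theorem~\ref{thm:random}(a)]
We may assume that $s\ge1$. Fix $s'$ with $s<s'<\frac32+\beta$.

\emph{Step 1: good data sets.} Fix $y_2,\dots,y_m$, and let $x,\hat x$ be the means that correspond to two values $y_1,\hat y_1$. Subtract their first-order conditions. Since $x\mapsto\Log_xy$ is Lipschitz in the radial frame, $|\Log_xy_1-\Log_x\hat y_1|\le Cm\dist(x,\hat x)$. So $y_1\mapsto\xs$ has a Lipschitz inverse, and $(\xs,y_2,\dots,y_m)$ has a bounded density. By symmetry, so does every pair $(\xs,y_i)$.

Theorem~\ref{thm:geo} and Eq.~\eqref{eq:phi} now show that the mean of $\avg_{|u|\le h}|\Phi(u)|^2$ over data sets is at most $Ch^{3+2\beta}\log^4(e/h)$. Divide by $h^{2s'}$, sum over dyadic $h\le1$, and apply Markov's inequality. Also, by (G2) the vectors $\Log_{\xs}y_i$, $2\le i\le d+1$, have a bounded joint density, so their determinant is small only with small probability. Thus, with probability at least $1-p$,
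\begin{equation}\label{eq:good}
\Sigma\succeq cI\qquad\text{and}\qquad\avg_{|u|\le h}|\Phi(u)|^2\le Ch^{2s'}\quad\text{for all }h\le1 .
\end{equation}
Fix such a data set. Extend $\Phi$ to $\rb^d$ by composing it with the projection onto $\{|u|\le2\}$. The extension is bounded and $\frac14$-Lipschitz.

\emph{Step 2: the linear process.} Let $Z_0=0$ and $Z_k=(I-\gamma_kH)Z_{k-1}+\gamma_k\xi_k$. We claim that $\E|\Phi(Z_k)|^2\le C\gamma_k^s$, and it suffices to consider large $k$. Write $Z_k=\sum_{i\le k}M_i\xi_i$ with $M_i=\gamma_i\prod_{i<l\le k}(I-\gamma_lH)$. By Eq.~\eqref{eq:chung}, $\sum_i|M_i|^2\le C\gamma_k$. Hoeffding's inequality gives $|Z_k|\le h_k:=C\sqrt{\gamma_k\log k}$ outside an event of probability $\gamma_k^2$.

We use the inequality of \citet{esseen}: for every random vector $Z$ in $\rb^d$ and every $r>0$,
\[
\sup_z\mathbb P(|Z-z|\le r)\le C_d\,r^d\int_{|t|\le1/r}\big|\E e^{\mathrm i\langle t,Z\rangle}\big|\,dt .
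\]
Since $|\xi_i|\le2$ and $\Sigma\succeq cI$, we have $|\E e^{\mathrm i\langle t,\xi_1\rangle}|^2=\E\cos\langle t,\xi_1-\xi_2\rangle\le e^{-c|t|^2}$ for $|t|\le\frac12$. For $k-1/\gamma_k<i\le k$, the singular values of $M_i$ lie in $[c\gamma_k,2\gamma_k]$. Hence $|\E e^{\mathrm i\langle t,Z_k\rangle}|\le e^{-c\gamma_k|t|^2}$ for $|t|\le1/(4\gamma_k)$.

Let $U$ be independent of $Z_k$ and uniform in the unit ball. Esseen's inequality with $r=4\gamma_k$ shows that $Z_k+4\gamma_kU$ has density at most $C\gamma_k^{-d/2}$. By the Lipschitz bound and Eq.~\eqref{eq:good},
\[
\E|\Phi(Z_k)|^2\le C\gamma_k^2+C\gamma_k^{-d/2}\int_{|u|\le2h_k}|\Phi(u)|^2\,du\le C\gamma_k^2+C\gamma_k^{s'}(\log k)^{s'+d/2}\le C\gamma_k^s .
\]

\emph{Step 3: the iterates.} Let $W_0=0$ and $W_k=(I-\gamma_kH)W_{k-1}+\gamma_k\zeta_k$. Orthogonality of martingale increments and Eq.~\eqref{eq:chung} give $\|W_k\|_2\le C\gamma_k$. Put $D_k=\Delta_k-Z_k-W_k$. Step 2 and the Lipschitz bound give
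\begin{equation}\label{eq:couple}
\|\Phi(\Delta_k)\|_2\le\tfrac14\|D_k\|_2+C\gamma_k^{s/2}.
\end{equation}
By Eq.~\eqref{eq:rec}, $D_k=(I-\gamma_kH)D_{k-1}+\gamma_k(\omega_k-\Phi(\Delta_{k-1}))$. Since $|I-\gamma_kH|\le1-\frac34\gamma_k$,
\[
\|D_k\|_2\le\big(1-\tfrac12\gamma_k\big)\|D_{k-1}\|_2+C\gamma_k^{1+s/2}.
\]
Eqs.~\eqref{eq:chung} and~\eqref{eq:couple} give $\|\Phi(\Delta_k)\|_2\le C\gamma_k^{s/2}$, and Eq.~\eqref{eq:reduce} finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:lower}
In this appendix, norms, derivatives and sums of points are Euclidean. Fix $j$, translate $o=o_j$ to the origin, and put
\[
\delta=\delta_j,\qquad\eta=\eps\delta^\lambda,\qquad
\lambda=\begin{cases}1+\beta&\text{for the strips in Eq.~\eqref{eq:strips}},\\ \frac32+\beta&\text{for the rings in Eq.~\eqref{eq:rings}}.\end{cases}
\]
In both cases $1\le\lambda\le2$. Constants written as $C$ or $O(\cdot)$ do not depend on $\eps$ or $j$. On $\mathbb B=\{|z|\le2\}$ we have $|\phi|+|\nabla\phi|\le C\eps\delta$ and $|\nabla^2\phi|\le C\eps$. For small $\eps$, Riemannian and Euclidean lengths in $\mathbb B$ agree within a factor $2$, and $\{|z|\le\frac12\}\subset\X\subset\mathbb B$.

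The geodesic equation is $c''=-\Theta(c')\nabla\phi(c)$, where $\Theta(w)=2ww^\top-|w|^2I$. For $x,y\in\mathbb B$ and $w=y-x$, define
\[
g_{x,y}(t)=\Theta(w)\nabla\phi(x+tw),\qquad B(x,y)=\int_0^1(1-t)\,g_{x,y}(t)\,dt .
\]
Let $\bar y$ and $V$ be the Euclidean mean and covariance of $P$. Put $\bar B(x)=\int B(x,y)\,dP(y)$ and $\nabla^2\bar B[V]=\sum_{i,l}V_{il}\,\partial_i\partial_l\bar B$. We will verify two conditions for each example:
\begin{gather}
\sup_{\tau\le1}\Big|\int_0^\tau g_{x,y}\,dt\Big|\le C\eta\quad\text{and}\quad|\nabla_x^lB(x,y)|\le C\eta\delta^{-l}\qquad(x,y\in\mathbb B,\ 0\le l\le3),\label{eq:C1}\\
\big|\nabla^2\bar B(\bar y)[V]\big|\ge c_0\,\eta\delta^{-2},\qquad\text{with $c_0>0$ independent of $\eps$ and $j$}.\label{eq:C2}
\end{gather}

\subsection{The bias of the average}
\begin{lemma}\label{lem:geod}
Assume Eq.~\eqref{eq:C1} and let $\eps$ be small. For $x,y\in\X$, write the geodesic from $x$ to $y$ as $x+tw+q(t)$, $t\in[0,1]$. Then
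\[
|q'|+|q''|\le C\eps\delta|w|^2,\qquad|q'|\le C\eta,\qquad q'(0)=B(x,y)+O(\eps\eta).
\]
\end{lemma}
\begin{proof}
The geodesic stays in $\X$ and has Euclidean speed $O(|w|)$. The first bound follows from the geodesic equation and $q(0)=q(1)=0$. Let $\mu=\sup|q'|$, so that also $|q|\le\mu$. As $\nabla\phi$ and $\nabla^2\phi$ are $O(\eps)$, we have $q''=-g_{x,y}+O(\eps\mu)$. Since $q'$ has mean zero, Eq.~\eqref{eq:C1} gives $\mu\le C\eta+C\eps\mu$, and thus $\mu\le C\eta$. Finally, $q'(0)=-\int_0^1(1-t)q''\,dt=B(x,y)+O(\eps\eta)$.
\end{proof}

\begin{proposition}\label{prop:bias}
There are constants $A\ge1$, $\eps>0$ and $c>0$ such that the following holds for all large $n$. Choose $j$ with $A\sqrt{\gamma_n}\le\delta_j<2A\sqrt{\gamma_n}$. If $P$ is supported in $\{|z|\le\frac12\}$ and Eqs.~\eqref{eq:C1} and~\eqref{eq:C2} hold, then $|\E\tilde\Delta_n|\ge c\gamma_n^{\lambda/2}$ from every $x_0\in\X$.
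\end{proposition}
\begin{proof}
The constants in $O(\cdot)$ do not depend on $A$ either. Terms $o(\eta)$ refer to $n\to\infty$ with $A$ and $\eps$ fixed, uniformly in $P$ and $x_0$. Since $\eta\ge\eps\gamma_n$, both $1/n$ and $\delta\gamma_n$ are $o(\eta)$. Also $|\nabla\bar B|\le C\eta/\delta\le C\eps$.

\emph{The minimizer.} The first-order condition and Lemma~\ref{lem:geod} give $\xs=\bar y+\bar B(\xs)+O(\eps\eta)$. Hence $|\xs-\bar y|\le C\eta$, and
\begin{equation}\label{eq:xstar}
\xs=\bar y+\bar B(\bar y)+O(\eps\eta).
\end{equation}

\emph{The iterates.} Run the flat recursion $z_k=z_{k-1}+\gamma_k(Y_k-z_{k-1})$ from $z_0=x_0$ with the same samples. Then
\[
x_k-z_k=(1-\gamma_k)(x_{k-1}-z_{k-1})+q_k(\gamma_k),
\]
where $q_k$ belongs to the geodesic from $x_{k-1}$ to $Y_k$. As $|q_k(\gamma_k)|\le C\eta\gamma_k$, we have $|x_k-z_k|\le C\eta$ for all $k$. So $\bar B(x_k)=\bar B(z_k)+O(\eps\eta)$. Put $v_k=\E(x_k-z_k)$. Lemma~\ref{lem:geod} gives
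\[
v_{k-1}=\E\bar B(z_{k-1})+\frac{v_{k-1}-v_k}{\gamma_k}+O(\eps\eta+\delta\gamma_k).
\]
Average over $k\le n$. By summation by parts, the middle term contributes $O(\eta/(n\gamma_n))=o(\eta)$.

\emph{The average.} The first bound of Lemma~\ref{lem:geod} gives $k\tilde x_k=(k-1)\tilde x_{k-1}+x_k+O(\delta|x_k-\tilde x_{k-1}|^2)$. It also gives $\tilde\Delta_n=\tilde x_n-\xs+O(\delta|\tilde x_n-\xs|^2)$ in coordinates. By the moment bounds of Lemma~\ref{lem:lin}, $\E\tilde\Delta_n=\frac1n\sum_{k=1}^n\E x_k-\xs+O(\delta\gamma_n)$. Put $u_k=z_k-\bar y$, and note that $\sum_k|\E u_k|\le C$. With Eq.~\eqref{eq:xstar} we obtain
\[
\E\tilde\Delta_n=\frac1n\sum_{k=1}^n\E\big[\bar B(\bar y+u_k)-\bar B(\bar y)\big]+O(\eps\eta)+o(\eta).
\]

\emph{Expansion.} Let $\nu=1/\alpha-1\in(0,1)$, so that $\alpha(1+\nu/2)<1$. By Eq.~\eqref{eq:C1}, the error of the second-order Taylor expansion of $\bar B$ at $\bar y$ is at most
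\[
C\eta\min\{|u/\delta|^2,|u/\delta|^3\}\le C\eta\,|u/\delta|^{2+\nu}.
\]
The recursion $\E u_ku_k^\top=(1-\gamma_k)^2\,\E u_{k-1}u_{k-1}^\top+\gamma_k^2V$ gives $\E u_ku_k^\top=\frac12\gamma_kV+o(\gamma_k)$. As in Lemma~\ref{lem:lin}, $\|u_k\|_4\le C\sqrt{\gamma_k}$. Therefore
\[
\E\tilde\Delta_n=\frac{\gamma_n}{4(1-\alpha)}\,\nabla^2\bar B(\bar y)[V]+O(\eta A^{-2-\nu})+O(\eps\eta)+o(\eta).
\]
By Eq.~\eqref{eq:C2}, the first term has norm at least $c_0\eta/(16A^2)$. Choose $A$ large, and then $\eps$ small, so that each $O(\cdot)$ term is at most a quarter of this and Assumption~\ref{as:M} holds. For large $n$ we get $|\E\tilde\Delta_n|\ge c_0\eta/(64A^2)$, and $\eta\ge\eps\gamma_n^{\lambda/2}$.
\end{proof}

\subsection{Verification for the strips}
\begin{lemma}\label{lem:strips}
For the strips, Eq.~\eqref{eq:C1} holds. If $P$ is uniform on the points $\pm\frac12e_i$, then Eq.~\eqref{eq:C2} holds for all large $j$.
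\end{lemma}
\begin{proof}
On $\mathbb B$, the terms of Eq.~\eqref{eq:strips} with index below $j$ vanish, and those with index above $j$ are affine. So $\nabla\phi(z)=\eta\,(S'(z_d/\delta)+b)\,e_d$ for a constant $b=O(1)$. Eq.~\eqref{eq:C1} follows by differentiation.

Here $\bar y=0$ and $V=I/(4d)$. Keeping the term in which both derivatives fall on $S'$,
\[
\sum_i\partial_{x_i}^2B(0,y)=\eta\delta^{-2}\,\Theta(y)e_d\int_0^1(1-t)^3S'''(ty_d/\delta)\,dt+O(\eta/\delta).
\]
For $y=\pm\frac12e_d$ the integral is $O(\delta)$, because $S'''$ has compact support. For each of the other $2d-2$ points, the main term equals $-\frac1{16}\eta\delta^{-2}S'''(0)e_d$.
\end{proof}

\subsection{Verification for the rings}
We use two standard estimates for quadratic phases \citep[Ch.~VIII]{stein}. Let $b$ be smooth, $\Lambda>0$ and $\tau\le1$. Then
\[
\Big|\int_0^\tau b(t)\,e^{\mathrm i\Lambda(t-t_0)^2}dt\Big|\le C\|b\|_{C^1}\Lambda^{-1/2}.
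\]
Moreover, for $\tau=1$ and $\Lambda\to\infty$, the integral equals $b(t_0)\sqrt{\pi/\Lambda}\,e^{\mathrm i\pi/4}+O(1/\Lambda)$ if $t_0\in(0,1)$, and it is $O(1/\Lambda)$ if $t_0\notin[0,1]$. These expansions are uniform when $t_0$ stays away from $0$ and $1$ and the derivatives of $b$ stay bounded.

\begin{lemma}\label{lem:rings}
For the rings, Eq.~\eqref{eq:C1} holds. If $y_1,\dots,y_m$ are independent and uniform on $\{|z|\le\frac12\}$, with $m\ge d+1$, then for all large $j$, Eq.~\eqref{eq:C2} holds with probability at least $c$.
\end{lemma}
\begin{proof}
Put $z_t=x+tw$. On $\mathbb B$,
\[
g_{x,y}(t)=-2\eps\delta^{1+\beta}\,\Theta(w)z_t\,\sin(|z_t|^2/\delta).
\]
For $w\ne0$, write $|z_t|^2=|z_*|^2+|w|^2(t-t_0)^2$, where $z_*=z_{t_0}$ is the point of the line closest to the origin. Apply the first estimate with $\Lambda=|w|^2/\delta$. Since $|\Theta(w)|=|w|^2$, the partial integrals of $g_{x,y}$, and $B$ itself, are $O(\eps\delta^{3/2+\beta})=O(\eta)$. In $\nabla_x^lB$, the term in which every derivative produces a factor $1/\delta$ is bounded in the same way by $C\eta\delta^{-l}$. The other terms are at most $C\eps\delta^{2+\beta-l}\le C\eta\delta^{-l}$ without any cancellation. This proves Eq.~\eqref{eq:C1}. For $l=2$ the same computation gives
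\begin{equation}\label{eq:fresnel}
\frac{\delta^2}{\eta}\,\nabla_x^2B(x,y)[V]=\frac8{\sqrt\delta}\int_0^1(1-t)^3(z_t^\top Vz_t)\,\Theta(w)z_t\,\sin\frac{|z_t|^2}{\delta}\,dt+O(\sqrt\delta).
\end{equation}

Consider data sets with $y_1$ close to $-\frac25e_1+\frac1{10}e_2$ and all other points close to $\frac25e_1+\frac1{10}e_2$. Their mean $\bar y$ is close to $\frac{2(m-2)}{5m}e_1+\frac1{10}e_2$, and $m\ge3$. Take $x=\bar y$. For $y=y_1$ we have $t_0\in(0,1)$, and $z_*$ is close to $\frac1{10}e_2$. For every other data point, $t_0<0$. Since $m\ge d+1$, almost every data set has $V\succ0$. Fix a compact set $\Omega$ of positive probability on which all these properties hold.

Apply the second estimate to Eq.~\eqref{eq:fresnel}, using $\Theta(w)z_*=-|w|^2z_*$. Uniformly on $\Omega$, with $t_0$, $w$ and $z_*$ referring to $y_1$,
\[
\frac{\delta^2}{\eta}\,\nabla^2\bar B(\bar y)[V]=-\frac{8\sqrt\pi}{m}\,(1-t_0)^3\,|w|\,(z_*^\top Vz_*)\,z_*\,\sin\Big(\frac{|z_*|^2}{\delta}+\frac\pi4\Big)+O(\sqrt\delta).
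\]
The factor in front of the sine is bounded away from zero on $\Omega$. Near $\Omega$, the function $|z_*|^2$ of the data set is smooth, positive and homogeneous of degree two. Its gradient therefore does not vanish, and its law on $\Omega$ is absolutely continuous. By the Riemann--Lebesgue lemma, the mean of the squared sine on $\Omega$ tends to $\frac12$ as $\delta\to0$. For small $\delta$, the sine therefore has modulus at least $\frac12$ on at least a quarter of $\Omega$, and Eq.~\eqref{eq:C2} holds there.
\end{proof}

\end{document}
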